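# WHEN ACCUMULATED EVIDENCE SETTLES: AN EXACT CONVERGENCE CRITERION FOR ROTARY TRANSFORMERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Attribution along a growing body of evidence presupposes that a model's internal responses approach a limit. For rotary Transformers, the existing guarantee covers one assertion repeated verbatim. We replace it with a necessary and sufficient condition for arbitrary evidence items whose length is sublinear in the prompt length. The condition is the convergence of two explicit families of token sums, and it does not involve the weights. When it holds, every rotary Transformer with continuous blocks converges. When it fails, the answer margin fails to converge for almost every choice of weights in every standard architecture with at least two layers. For items of bounded length, one family and one layer suffice. Both length restrictions are sharp: one layer no longer decides convergence once item lengths may grow, however slowly, and no fixed depth decides it once items may occupy a constant fraction of the prompt. The criterion recovers the repetition theorem under weaker hypotheses, covers random paraphrases, and determines which stationary ergodic token sources yield convergence.

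## 1 INTRODUCTION

Contextual Shift Attribution (CSA) scores a model component by following its output as evidence is added to a query (Anonymous, 2026). The main theorem behind it, Theorem D.6 of that paper, concerns a rotary Transformer reading a prefix, $N$ copies of one assertion, and a suffix. Under boundedness and Lipschitz assumptions, the residual stream at the prediction position converges as $N\to\infty$. The same theorem appears in Hu et al. (2026, Theorem 3.6).

Retrieved evidence is seldom periodic. Passages differ in wording and length, and their arrangement can interact with the rotary frequencies. The repetition theorem says nothing about such inputs, and it has no converse. This raises the question: *For exactly which sequences of evidence does a rotary Transformer settle?*

We answer it for all evidence whose items are short relative to the prompt. The contributions are:

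- **Exact Criterion.** We characterize convergence by explicit token sums and determine the form of the limit (Theorems 3.2 and 3.3).
- **Converse for a Fixed Architecture.** Suppose one scalar, the answer margin, converges for a positive-measure set of weights in one two-layer architecture. Then all components of all models, at all depths, converge.
- **Sharp Thresholds.** The depth needed to decide convergence is one for bounded items, two for sublinear items, and unbounded for items of linear length (Theorem 3.4).

## 2 RELATED WORK

**Convergence under Long Contexts.** Yona et al. (2025) treat a single repeated token, and Hu et al. (2026) and Anonymous (2026) treat a repeated block. Pasten et al. (2025) prove that changing a small fraction of the tokens has little effect, provided the last token is kept. Xu and Fang (2026) obtain limits for position-free attention on stationary inputs, with elliptical and mixing assumptions in the multilayer case. Blumer et al. (2026) study self-generated text, whose cache distribution converges at high temperature but need not converge in general. These are sufficient conditions and counterexamples, whereas we give an equivalence.

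**Continuum Descriptions of Prompts.** Castin et al. (2024) and Furuya et al. (2024) describe causal attention by measures with a time coordinate, and Hàn et al. (2020) develop limits of words. The closest work is *Testing rates for rotary transformers* (arXiv:2612.44736), which compactifies prompts by the time–phase–letter measures used here. We claim no novelty for this limit object or for Appendix A, which is included for completeness. To our knowledge, the fixed-architecture converse, the reduction to one or two layers, and the length thresholds are new. The reduction adapts the converse half of Karamata's theorem (Bingham et al., 1987, §1.6). Iterated causal averages, which we use as a test, also appear in Chowdhury (2026).

## 3 CHARACTERIZATION OF CONVERGENCE UNDER ACCUMULATED EVIDENCE

We first fix the models and inputs. We then state the criterion and show that its hypotheses are sharp. Proofs are in the appendices.

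### 3.1 Models and Evidence Trajectories

Fix a finite vocabulary $\Sigma$ with at least two tokens, and frequencies $\omega\in\mathbb R^r$. Let $R(g)$ rotate the $j$-th coordinate plane of $\mathbb R^{2r}$ by the angle $g_j$.

A *model* is a causal pre-norm Transformer with $L$ layers. Its initial residual $E_0(t)$ is the embedding of the $t$-th token, and layer $\ell$ computes

$$E'=E_{\ell-1}+\mathrm{Attn}_\ell(\mathrm{LN}_\ell(E_{\ell-1})),\qquad E_\ell=E'+\mathrm{FFN}_\ell(\mathrm{LN}'_\ell(E')).$$

At position $t$, each head returns the softmax average of the values $\mathbf v_j$, $j\le t$, with logits $\langle\mathbf q_t,R((j-t)\omega)\mathbf k_j\rangle/\sqrt{2r}$. The *margin* $\phi$ is the difference of the logits of two fixed distinct answers, read from the normalized final residual. Normalizations, feed-forward blocks and their neuron activations are only assumed continuous.

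A *standard architecture* fixes the depth, a width $d\ge2$, the number of heads and the feed-forward width. It uses SwiGLU and the RMS normalization $x\mapsto\gamma\odot x/\sqrt{\|x\|^2/d+\epsilon_0}$ with $\epsilon_0>0$. Its weights $\theta$ are all embeddings, unembeddings, gains and matrices, and they carry Lebesgue measure.

An *evidence trajectory* is a sequence of prompts

$$u^{(N)}=y\,\|\,e_1\,\|\cdots\|\,e_N\,\|\,z,\qquad n_N=|u^{(N)}|,$$

where the items $e_N$ and the suffix $z$ are nonempty words. Let $a_*$ be the last token of $z$. A model *converges* if its residuals, head outputs, neuron outputs and margin at the last position all converge as $N\to\infty$. Earlier suffix positions are covered by shortening $z$.

### 3.2 The Exact Criterion

**Definition 3.1 (Rotary token sums).** For $a\in\Sigma$, $k\in\mathbb Z^r$ and $s\in(0,1]$, put $\lambda_k=e^{ik\cdot\omega}$ and $n=n_N$, and define

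$$C_N(a,k,s)=\frac1n\sum_{t\le sn}\mathbf 1[u^{(N)}_t=a]\,\lambda_k^{\,n-t},$$

$$M_{j,N}(a,k)=\frac1n\sum_{t\le n}\mathbf 1[u^{(N)}_t=a]\,\lambda_k^{\,n-t}\Big(\log\frac nt\Big)^{j-1},\qquad j=1,2.$$

**Theorem 3.2 (Sublinear items).** *If $|e_N|=o(n_N)$, the following are equivalent.*

- *(a) $M_{1,N}(a,k)$ and $M_{2,N}(a,k)$ converge for all $a,k$.*
- *(b) There are $c_{a,k}\in\mathbb C$ and $\beta\in\mathbb R^r$ such that $C_N(a,k,s)\to c_{a,k}\,s^{1+ik\cdot\beta}$ for all $a,k,s$.*
- *(c) Every model, of every depth and width, converges.*
- *(d) In some standard architecture with $L\ge2$, the margin converges for a set of weights of positive measure.*

Thus each such trajectory obeys a dichotomy. Either all models converge, or almost every standard model with at least two layers has a margin with no limit.

For bounded items the criterion simplifies. Let $w=y\|e_1\|e_2\|\cdots$, and for real $x>0$ put

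$$b_{a,k}(x)=\frac1x\sum_{t\le x}\mathbf 1[w_t=a]\,\lambda_k^{-t}.$$

**Theorem 3.3 (Bounded items).** *If $\sup_N|e_N|<\infty$, conditions (a)–(d) are also equivalent to each of the following.*

- *(e) For all $a,k$, the limit $\lim_{x\to\infty}b_{a,k}(x)$ exists, and it is zero unless $\lambda_k^{|e_N|}=1$ for all large $N$.*
- *(f) Condition (d) holds with $L\ge1$ in place of $L\ge2$.*

*In this case (b) holds with $\beta=0$.*

### 3.3 Sharpness of the Length Conditions

**Theorem 3.4 (Sharpness).** *Fix any prefix and suffix.*

- *(i) Suppose some $\omega_j/\pi$ is irrational, and let $B(n)\ge1$ tend to infinity. There is a trajectory with $|e_N|\le\min\{B(n_{N-1}),\sqrt{n_{N-1}}\}$ on which every one-layer model converges but (a)–(d) fail.*
- *(ii) For every $\omega$, $L$ and $\varepsilon>0$, there are an integer $L'$ and a trajectory with $\limsup|e_N|/n_N\le\varepsilon$ such that every model with at most $L$ layers converges, while in every standard architecture with at least $L'$ layers the margin has no limit for almost all weights.*

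## 4 CONSEQUENCES FOR EVIDENCE AND ATTRIBUTION

**Corollary 4.1 (Three kinds of evidence).**

- *(i) If all items are equal, every model converges.*
- *(ii) If the items are i.i.d. draws from a finite set of words, of possibly different lengths, then almost surely every model converges.*
- *(iii) Let the items be single tokens forming a stationary ergodic process. If no process $(\mathbf 1[e_N=a])_N$ has a spectral atom at any $\lambda_k\ne1$, then (a)–(f) hold almost surely. Otherwise they fail almost surely.*

Part (i) is Theorem D.6 of Anonymous (2026), with its boundedness and Lipschitz hypotheses removed. Part (iii) shows that ergodicity alone is insufficient under rotary embeddings. For example, let $\omega_1=1$, let $U$ be uniform on $[0,2\pi]$, and choose between two tokens by the sign of $\cos(N+U)$. This process has a spectral atom at $e^{i}$.

**Corollary 4.2 (Value of the limit).** *Suppose the frequencies are algebraic, as are the usual rational powers of an integer base. Suppose also that the items are bounded and (e) holds. Let $p_b$ be the asymptotic frequency of the token $b$ in $w$. Run the model on one residual vector per vocabulary token, replacing the output of each head at token $a$ by*

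$$\frac{\sum_b p_bW_{ab}\mathbf v_b}{\sum_b p_bW_{ab}},\qquad W_{ab}=\int_G e^{\langle\mathbf q_a,R(g)\mathbf k_b\rangle/\sqrt{2r}}\,dg .$$

*Here $G$ is the closure of $\mathbb Z\omega$ in $(\mathbb R/2\pi\mathbb Z)^r$, and $dg$ is its Haar probability measure. The limits are the resulting values at $a_*$.*

The limiting reference of CSA therefore depends on the prompt only through its last token and the token histogram of the evidence.

**Corollary 4.3 (Attribution).** *Suppose (b) holds and the blocks are continuously differentiable. Let $\mathbf v_c(N)$ be a component's output at the last position, and let $\mathbf G_c(N)=\nabla_{\mathbf v_c}\phi$. Then $\mathbf G_c(N)$ converges. Hence the anchored CSA score $\frac1m\sum_{i=1}^m\langle\mathbf G_c(N_i),\mathbf v_c(N^\star)-\mathbf v_c(0)\rangle$ converges as $N^\star$ and all the anchors $N_i$ tend to infinity.*

## 5 CONCLUSIONS

For evidence that arrives in sublinear pieces, convergence is a property of the text and the rotary frequencies alone, outside a null set of weights, and two layers already detect it. Like the repetition theorem, these results assume exact arithmetic and an unbounded context window, and they give no rate. The null set depends on the trajectory, so the converse does not by itself certify divergence of a particular trained model.

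## A LIMITS ALONG SUBSEQUENCES

**Proof roadmap.** This appendix describes subsequential limits by profiles. Appendix B shows that a generic $L$-layer margin detects the first $L$ logarithmic moments of a profile. Appendix C shows that along a trajectory, two moments control the whole profile. Appendix D proves sharpness, and Appendix E proves the corollaries.

### A.1 Profiles

Let $G$ and $dg$ be as in Corollary 4.2, now for arbitrary $\omega$. For the prompt $u=u^{(N)}$ of length $n=n_N$, put

$$\xi_t=\big(t/n,\ (t-n)\omega,\ u_t\big)\in[0,1]\times G\times\Sigma,\qquad \mu_N=\frac1n\sum_{t\le n}\delta_{\xi_t}.$$

The last point is always $\xi_*=(1,0,a_*)$.

A *profile* is a family of measurable functions $f_a\ge0$ on $(0,1]\times G$ with $\sum_af_a=1$. We identify it with the measure $\mu_f=f_a(s,g)\,ds\,dg$. Define

$$\hat f_a(s,k)=\int_Gf_a(s,g)e^{-ik\cdot g}\,dg,\qquad m_j(f;a,k)=\int_0^1\hat f_a(s,k)\frac{(\log 1/s)^{j-1}}{(j-1)!}\,ds .$$

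**Lemma A.1.** *Every subsequence of $(\mu_N)$ has a further subsequence converging weakly to a profile $f$. Along it,*

$$C_N(a,k,s)\to\int_0^s\hat f_a(s',k)\,ds',\qquad M_{j,N}(a,k)\to m_j(f;a,k)\quad(j=1,2).$$

*The limits of the $C_N$ determine $f$. So does the full family of moments $m_j$, $j\ge1$.*

*Proof.* Weak limits $\mu$ exist by compactness, and their first marginal is Lebesgue measure. The function $(s',g,b)\mapsto\mathbf 1[s'\le s]\mathbf 1[b=a]e^{-ik\cdot g}$ is therefore continuous $\mu$-almost everywhere. Its $\mu_N$-integral is $C_N(a,k,s)$, which thus converges to its $\mu$-integral. These integrals determine $\mu$, because trigonometric polynomials are dense in $C(G)$.

A geometric sum gives $\sum_aC_N(a,k,s)\to s\,\mathbf 1[\lambda_k=1]$. The character $e^{ik\cdot g}$ is trivial on $G$ exactly when $\lambda_k=1$. Hence the $(s,g)$-marginal of $\mu$ is $ds\,dg$, and $\mu$ is a profile.

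The limits of $M_{j,N}$ follow by dominated convergence and Fubini's theorem from

$$M_{1,N}=C_N(1),\qquad M_{2,N}=\int_0^1C_N(s)\frac{ds}s,\qquad |C_N(s)|\le s. \tag{1}$$

Finally, $\int_0^1s^{-\zeta}\hat f_a(s,k)\,ds$ is holomorphic for $\operatorname{Re}\zeta<1$, and its Taylor coefficients at $0$ are the $m_j$. Its values at $\zeta=0,-1,-2,\dots$ determine $\hat f_a(\cdot,k)$. ∎

### A.2 Features

A *feature of depth $0$* is a vector-valued function $X(t)$ of the token $u_t$. If $X$ has depth $\ell$ and $F,K$ are continuous, then

$$Y(t)=F\Big(X(t),\ \frac1t\sum_{j\le t}K\big(X(t),X(j),(j-t)\omega\big)\Big) \tag{2}$$

is a *feature of depth $\ell+1$*.

Features can also be evaluated on a profile $f$, at points $\xi=(s,g,a)$ with $s>0$. At depth $0$ we use the same function of $a$. In place of (2) we use

$$Y^f(\xi)=F\Big(X^f(\xi),\ \frac1s\int_{s'\le s}K\big(X^f(\xi),X^f(\xi'),g'-g\big)\,d\mu_f(\xi')\Big). \tag{3}$$

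By induction, the values of a feature on all prompts and profiles lie in one compact set, because averages stay in closed convex hulls. By dominated convergence, $Y^f$ is continuous.

A head is a ratio of two averages of the form appearing in (2). Its logits are bounded, so the denominator has a positive lower bound, and the ratio extends to a continuous $F$. Thus the residuals and component outputs of layer $\ell$ are features of depth $\ell$, and the margin is a feature of depth $L$.

**Lemma A.2.** *If $\mu_N\to\mu_f$ along a subsequence, then along it, for every feature $X$ and every $\delta>0$,*

$$\max_{\delta n\le t\le n}\|X(t)-X^f(\xi_t)\|\to0 .$$

*In particular, $X(n_N)\to X^f(\xi_*)$.*

*Proof.* Depth $0$ is immediate. Assume the claim for $X$, and let $Y$ be given by (2). By compactness and continuity of $Y^f$, it suffices to prove $Y(t_N)\to Y^f(\xi)$ along any subsequence on which $\xi_{t_N}\to\xi=(s,g,a)$ with $s>0$.

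By induction, $X(t_N)\to X^f(\xi)$. Divide the sum in (2) by $n$. The terms with $j<\delta'n$ contribute $O(\delta')$. By induction and uniform continuity of $K$ on compact sets, every other term differs by a uniform $o(1)$ from $K(X^f(\xi),X^f(\xi_j),(j-n)\omega-g)$. Changing the upper limit from $t_N$ to $sn$ costs $o(1)$. Since $\delta'$ is arbitrary, the normalized sum equals

$$\int_{0<s'\le s}K\big(X^f(\xi),X^f(\xi'),g'-g\big)\,d\mu_N(\xi')+o(1).$$

The integrand, including the cutoff, is bounded and continuous off the $\mu_f$-null set $s'\in\{0,s\}$. The integral therefore converges to the one in (3). Divide by $t_N/n\to s$ and apply $F$. ∎

## B WHAT A FIXED ARCHITECTURE DETECTS

**Proposition B.1.** *Fix a standard architecture with $L$ layers and two profiles $f,f'$. If $\phi^f_\theta(\xi_*)=\phi^{f'}_\theta(\xi_*)$ on a set of weights of positive measure, then $m_j(f;a,k)=m_j(f';a,k)$ for all $a,k$ and all $j\le L$.*

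*Proof.* **Step 1: Analyticity.** Fix real weights $\theta_0$. We claim that on some complex neighborhood of $\theta_0$, each intermediate quantity of the model on $f$ is holomorphic in $\theta$ and bounded uniformly in $\xi$. This holds for the embeddings, and it is preserved by sums, products and the averages in (3).

By Cauchy's estimates, such a quantity is Lipschitz in $\theta$ on a smaller neighborhood, uniformly in $\xi$. Shrinking the neighborhood therefore keeps its values arbitrarily close to its bounded set of real values at $\theta_0$. The property is thus also preserved by the exponential, by SiLU, by the inverse square root in the normalization, and by the reciprocal of a softmax denominator. For the last two, the arguments at $\theta_0$ have positive lower bounds.

Hence $\phi^f_\theta(\xi_*)-\phi^{f'}_\theta(\xi_*)$ is real analytic in $\theta$. It vanishes on a set of positive measure, so it vanishes for all $\theta$.

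**Step 2: A family of test weights.** For $\psi\in C(G)$, define an operator on bounded functions by

$$(T_\psi Z)(s,g,b)=\frac1s\int_{s'\le s}\psi(g'-g)Z(\xi')\,d\mu_f(\xi').$$

Its norm is at most $\|\psi\|_\infty$. Let $\mathbf k_0=(1,0,\dots,1,0)\in\mathbb R^{2r}$. For $q\in\mathbb R^{2r}$, let $\psi_q(g)$ be $e^{\langle q,R(g)\mathbf k_0\rangle}$ divided by its integral over $G$.

Fix $a$, vectors $q_1,\dots,q_L$ and bits $c_1,\dots,c_L$. Choose the weights as follows.

- The token $b$ has embedding $(1,\varepsilon\mathbf 1[b=a],0,\dots,0)$, and all feed-forward blocks are zero.
- All gains equal $\sqrt{1/d+\epsilon_0}$. Normalization then multiplies $(1,\varepsilon Z,0,\dots,0)$ by $(1+\varepsilon^2Z^2/(1+d\epsilon_0))^{-1/2}$.
- Layer $i$ has one active head. Its query and key are the first coordinate times $\sqrt{2r}\,q_i$ and $\mathbf k_0$, respectively. It averages the second coordinate and adds $c_i$ times the result to that coordinate.
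- The margin reads the second coordinate.

Every residual has the form $(1,\varepsilon Z,0,\dots,0)$ with $|Z|\le2^L$. All normalization factors are therefore $1+O(\varepsilon^2)$ uniformly, and

$$\lim_{\varepsilon\to0}\varepsilon^{-1}\phi_\theta^f(\xi_*)=\big[(I+c_LT_{\psi_{q_L}})\cdots(I+c_1T_{\psi_{q_1}})\mathbf 1_a\big](\xi_*).$$

By Step 1, this number is the same for $f$ and $f'$. Set $c_i=0$ for $i>j$ and apply inclusion–exclusion to $c_1,\dots,c_j$. It follows that

$$\big[T_{\psi_j}\cdots T_{\psi_1}\mathbf 1_a\big](\xi_*) \tag{4}$$

is the same for $f$ and $f'$ whenever each $\psi_i$ is one of the $\psi_q$.

**Step 3: Extracting the moments.** The span of the $\psi_q$ is an algebra that contains the constants and separates the points of $G$. It is dense in $C(G)$ by Stone–Weierstrass. Since (4) is continuous and multilinear, the agreement extends to all complex continuous kernels.

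Take every $\psi_i(g)=e^{-ik\cdot g}$, and write $(\mathsf HZ)(s)=s^{-1}\int_0^sZ$. By induction on $j$, using $\sum_bf_b=1$,

$$(T_\psi^j\mathbf 1_a)(s,g,b)=e^{ik\cdot g}\,\big(\mathsf H^j\hat f_a(\cdot,k)\big)(s).$$

By Fubini's theorem, the value at $\xi_*$ is $m_j(f;a,k)$. ∎

## C PROOF OF THE CRITERION

### C.1 Proof of Theorem 3.2

If (b) holds, Lemma A.1 shows that $\mu_N$ has a unique subsequential limit. Lemma A.2 then gives (c). Clearly (c) implies (d).

Assume (d). By Lemma A.2, any two subsequential profiles satisfy the hypothesis of Proposition B.1. They therefore have the same moments $m_1$ and $m_2$, and Lemma A.1 gives (a).

It remains to prove that (a) implies (b). Fix $a,k$, write $\lambda=\lambda_k$ and $b=b_{a,k}$, and let $h(x)=x^{-1}\int_0^xb$. Both $b$ and $h$ are bounded by $1$.

**Step 1: Interpolation between prompts.** The prompt $u^{(N)}$ agrees with $w$ except possibly in its last $|z|$ positions. Together with (1), this gives

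$$C_N(s)=s\lambda^{n_N}b(sn_N)+o(1),\qquad M_{1,N}=\lambda^{n_N}b(n_N)+o(1),\qquad M_{2,N}=\lambda^{n_N}h(n_N)+o(1). \tag{5}$$

Directly from the definitions, for $x'\ge x>0$,

$$|b(x')-b(x)|,\ |h(x')-h(x)|\le\frac{2(x'-x+1)}{x'}. \tag{6}$$

Since $n_N-n_{N-1}=o(n_N)$, both functions vary by $o(1)$ on $[n_{N-1},n_N]$. Let $c$ and $c'$ be the limits of $M_{1,N}$ and $M_{2,N}$. Then $|b(x)|\to|c|$ and $|h(x)|\to|c'|$ as $x\to\infty$ through the reals.

If $c=0$, then $C_N(s)\to0$, and we take $c_{a,k}=0$. Otherwise the factor $\lambda^{n_N}$ cancels in the quotient $M_{2,N}/M_{1,N}$, and $h(x)/b(x)\to c'/c$.

**Step 2: If $c\ne0$, then $c'\ne0$.** For $\delta>0$,

$$(1+\delta)h((1+\delta)x)-h(x)=\frac1x\int_x^{(1+\delta)x}b .$$

By (6), the right side is within $2\delta^2+o(1)$ of $\delta b(x)$. If $c'=0$, the left side tends to zero. Then $|c|\le2\delta$ for every $\delta$, a contradiction.

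**Step 3: A power law.** Let $c\ne0$. The function $h$ is locally Lipschitz and eventually nonzero. Off the integers,

$$\frac{xh'(x)}{h(x)}=\frac{b(x)}{h(x)}-1\longrightarrow\frac c{c'}-1=:\zeta .$$

Hence $h(sx)/h(x)=\exp(-\int_{sx}^xh'/h)\to s^\zeta$ for each $s\in(0,1]$. Since $|h|$ has a nonzero limit, $\zeta=i\gamma$ with $\gamma$ real. Since $h/b$ has a nonzero limit, also $b(sx)/b(x)\to s^{i\gamma}$. By (5),

$$C_N(s)\to c\,s^{1+i\gamma}.$$

**Step 4: The exponents are linear in $k$.** Let $N(s)$ be the least index with $n_{N(s)}\ge sn_N$. In the situation of Step 3, (5) and (6) give

$$\lambda^{\,n_N-n_{N(s)}}=\frac{\lambda^{n_N}b(n_N)}{\lambda^{n_{N(s)}}b(n_{N(s)})}\cdot\frac{b(n_{N(s)})}{b(n_N)}\longrightarrow s^{i\gamma}.$$

Consider the set of all $k\in\mathbb Z^r$ for which some real $\gamma_k$ satisfies $\lambda_k^{\,n_N-n_{N(s)}}\to s^{i\gamma_k}$ for every $s\in(0,1]$. This set is a subgroup. On it, $\gamma_k$ is unique and additive, and it does not involve $a$. A subgroup of $\mathbb Z^r$ has a basis that is linearly independent over $\mathbb R$. Hence $\gamma_k=k\cdot\beta$ for some $\beta\in\mathbb R^r$, which proves (b). ∎

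### C.2 Proof of Theorem 3.3

Clearly (d) implies (f). Assume (f). As in Appendix C.1, Proposition B.1 shows that each $M_{1,N}(a,k)$ has a limit $c$. If $c=0$, then $b(x)\to0$ by (5) and (6).

If $c\ne0$, comparing (5) at $N$ and $N-1$ and using (6) gives $\lambda^{|e_N|}\to1$. This sequence takes finitely many values, so it eventually equals $1$. Then $\lambda^{n_N}$ is eventually constant, and $b(x)$ converges. This proves (e).

Under (e), either $b(x)\to0$, or $b(x)$ converges and $\lambda^{n_N}$ is eventually constant. In both cases (5) gives (b) with $\beta=0$. ∎

## D PROOF OF SHARPNESS

### D.1 Realizing a Prescribed Token Density

Fix distinct tokens $a,a'$ and a function $p:(0,\infty)\to[0,1]$. Independently for each $t$, let $w_t=a$ with probability $p(t)$, and $w_t=a'$ otherwise. By the strong law for bounded independent variables, almost surely, for all $k$,

$$b_{a,k}(x)=\frac1x\sum_{t\le x}p(t)\lambda_k^{-t}+o(1),\qquad b_{a',k}(x)=\mathbf 1[\lambda_k=1]-b_{a,k}(x)+o(1). \tag{7}$$

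Fix such a $w$ and overwrite its first tokens by $y$, which preserves (7). Any integers $n_0=|y|+|z|<n_1<\cdots$ then define a trajectory, by cutting $w$ after the positions $n_N-|z|$. Formula (5) holds for every trajectory.

We also use the following fact. Let $D$ be bounded, with total variation $O(\log x)$ on $[1,x]$, and let $|\zeta|=1$. Then

$$\sum_{t\le x}D(t)\zeta^t=\mathbf 1[\zeta=1]\int_0^xD+O_\zeta(\log x). \tag{8}$$

This follows from summation by parts if $\zeta\ne1$, and from comparison with the integral if $\zeta=1$.

### D.2 Proof of Theorem 3.4(i)

Choose $k_0$ such that $\lambda=\lambda_{k_0}$ is not a root of unity. Put

$$D(x)=\frac d{dx}\big(xe^{i\sin\log x}\big),\qquad p(t)=\frac12+\frac14\operatorname{Re}\big(e^{itk_0\cdot\omega}D(t)\big).$$

Since $|D|\le\sqrt2$, we have $0\le p\le1$. By (7) and (8), up to $o(1)$,

$$b_{a,k}(x)=\begin{cases}1/2,&\lambda_k=1,\\ \frac18e^{\pm i\sin\log x},&\lambda_k=\lambda^{\pm1},\\ 0,&\text{otherwise.}\end{cases}$$

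Given $n_{N-1}$, choose $n_N$ with $1\le n_N-n_{N-1}\le\min\{B(n_{N-1}),\sqrt{n_{N-1}}\}$ so as to minimize $|\lambda^{n_N}-e^{-i\sin\log n_{N-1}}|$. Long runs of consecutive powers of $\lambda$ become dense in the circle, uniformly in the starting exponent. Also $\log n_N-\log n_{N-1}\to0$. Hence $\lambda^{n_N}e^{i\sin\log n_N}\to1$.

By (5), every $M_{1,N}$ converges. All subsequential profiles therefore have the same marginal on $G\times\Sigma$. By (3), the value of a depth-one feature at $\xi_*$ depends only on that marginal. So every one-layer model converges.

On the other hand,

$$C_N(a,k_0,e^{-\pi})=\tfrac18e^{-\pi}e^{-2i\sin\log n_N}+o(1).$$

This has no limit, because $\log n_N\to\infty$ with increments tending to zero. Thus (b) fails, and Theorem 3.2 finishes the proof. ∎

### D.3 A Subdivision Lemma

The *ratio* of an interval $[x,x']\subset(0,\infty)$ is $x'/x$. Intervals of equal ratio are dilates of one another.

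**Lemma D.1.** *For each finite nonempty $S\subset(1,\infty)$, there is a finitely supported probability measure $\nu$ on $(1,\infty)$ with the following property. Every interval with ratio in $S$ can be cut into finitely many subintervals so that, for each $\rho$, those of ratio $\rho$ occupy exactly the fraction $\nu(\rho)$ of its length.*

*Proof.* Write $S=\{R_1,\dots,R_J\}$, and put $P=8J$, $\delta=1/P$ and $\eta=\delta^2/8$.

**Step 1: Reduction to nearly equal unit intervals.** By Dirichlet's simultaneous approximation theorem, there are arbitrarily large $X$ for which all the numbers $X\log R_i$ are as close as we wish to positive integers $l_i$. As $X\to\infty$,

$$\sigma_i:=\frac1{R_i^{1/l_i}-1}=\frac{l_i}{\log R_i}-\frac12+o(1).$$

We may therefore arrange that all $\sigma_i$ are at least $1$ and lie within $\eta$ of each other.

An interval of ratio $R_i$ consists of $l_i$ dilates of $I_i=[\sigma_i,\sigma_i+1]$. It suffices to cut the intervals $I_i$ so that the total length of the pieces of each ratio is independent of $i$.

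Discard repetitions and relabel so that $\sigma_1<\dots<\sigma_{J'}$. For $j<J'$, put $A_j=[\sigma_j,\sigma_{j+1}]$ and $B_j=A_j+1$. Each $I_i$ consists of the common core $[\sigma_{J'},\sigma_1+1]$ together with exactly one of $A_j,B_j$ for each $j$. The core has length at least $1/2$, so we can reserve in it nonoverlapping slots of length $4\delta$, one for each $j$.

**Step 2: The discrepancy between $A_j$ and $B_j$.** Fix $j$ and put

$$\sigma=\sigma_j,\qquad \Delta=\sigma_{j+1}-\sigma_j\le\eta,\qquad \tau=\frac{\Delta}{\sigma+1}.$$

The interval $B_j$ has ratio $\rho=1+\tau$. Cut $A_j$ at $\sigma\rho$. Its first piece has ratio $\rho$. Its second piece has length $\tau$ and ratio $\rho'=1+\tau/(\sigma\rho)$, so $0<\log\rho'\le\eta/\sigma^2$.

**Step 3: Compensation inside the slot.** Since $P\tau\le1$, the number $\alpha=\rho^P-1$ lies in $[P\tau,2P\tau]$. Hence $\kappa=\tau/\alpha$ lies in $[\delta/2,\delta]$.

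Let $x$ range over the first quarter of slot $j$. Then $x+\kappa\le\sigma+1\le2\sigma$, so

$$\Big|\frac d{dx}\log\Big(1+\frac\kappa x\Big)\Big|=\frac\kappa{x(x+\kappa)}\ge\frac\delta{8\sigma^2}.$$

The values of $\log(1+\kappa/x)$ fill a closed interval of positive numbers whose length is at least $\delta^2/(8\sigma^2)\ge\log\rho'$. We can therefore choose $x$ with $1+\kappa/x=(\rho')^q$ for an integer $q\ge1$.

The interval $Q_j=[x,(x+\kappa)\rho^P]$ has length $\kappa+(x+\kappa)\alpha\le\delta+2P\Delta\le2\delta$, so it lies in the slot. Cut it in one of two ways.

- If $I_i$ contains $A_j$, take $q$ pieces of ratio $\rho'$ followed by $P$ pieces of ratio $\rho$. The $\rho'$-pieces have total length $\kappa$.
- If $I_i$ contains $B_j$, take the $P$ pieces of ratio $\rho$ first. The $\rho'$-pieces now have total length $\kappa\rho^P=\kappa+\tau$.

In both $A_j\cup Q_j$ and $B_j\cup Q_j$, the $\rho'$-pieces have total length $\kappa+\tau$. The two unions have equal length, so the totals for the $\rho$-pieces agree as well. Cutting the rest of the core in the same way for all $i$ completes the proof. ∎

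### D.4 Proof of Theorem 3.4(ii)

**Step 1: Construction.** Choose $R_1,R_2\in(1,1+\varepsilon]$ with $\log R_1/\log R_2$ irrational. Choose positive numbers $(x_N)_{N\in\mathbb Z}$ whose successive ratios alternate between $R_1$ and $R_2$, with $x_1/x_0=R_1$. Call the intervals $[x_{N-1},x_N]$ *tiles of level $L$*.

For $\ell=L,\dots,1$, apply Lemma D.1 to the finite set of ratios of level-$\ell$ tiles, obtaining a measure $\nu_\ell$. Fix one subdivision for each ratio, and apply it by dilation to all level-$\ell$ tiles of that ratio. The pieces are the tiles of level $\ell-1$.

Define $p=1/\rho$ on each level-$0$ tile of ratio $\rho$, taking $p$ right-continuous. Then $p(R_1R_2x)=p(x)$, and $p$ has $O(\log x)$ jumps in $[1,x]$. Write $p_a=p$, $p_{a'}=1-p$, and $p_b=0$ for all other tokens.

Construct $w$ as in Appendix D.1. Take $n_N=\lfloor x_N\rfloor$ for $N\ge1$, with $x_0$ large enough that $n_0<n_1<\cdots$. Then $\limsup|e_N|/n_N\le\varepsilon$. By (5), (7), (8) and Lemma A.1, the even and odd subsequences converge to the profiles

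$$f^0_b(s,g)=p_b(sx_0),\qquad f^1_b(s,g)=p_b(sx_1).$$

**Step 2: Models of depth at most $L$ converge.** By induction using (3), every feature satisfies $X^{f^i}(s,g,b)=\tilde X(sx_i,b)$, where $\tilde X$ does not depend on $i$ and

$$\tilde Y(x,b)=F\Big(\tilde X(x,b),\ \frac1x\int_0^xV\big(\tilde X(x,b),x'\big)\,dx'\Big),$$

$$V(v,x')=\sum_{b'}p_{b'}(x')\int_GK\big(v,\tilde X(x',b'),g\big)\,dg .$$

We prove two statements for features of depth $\ell\le L$.

1. On a level-$\ell$ tile $[x_*,\rho x_*]$, the value $\tilde X(x,b)$ depends only on $\rho$, $x/x_*$ and $b$.
2. For each $b$, the function $\tilde X(\cdot,b)$ takes a single value on all endpoints of level-$\ell$ tiles.

Both are trivial for $\ell=0$. Suppose they hold for $X$ at depth $\ell<L$.

On a level-$\ell$ tile, $p$ also depends only on the ratio and the relative position, apart from endpoints. By statement 1, the mean of $V(v,\cdot)$ over such a tile is a function $V_\rho(v)$ of $v$ and its ratio $\rho$. By Lemma D.1, the mean over *every* tile of level $\ell+1$ is

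$$\bar V(v)=\sum_\rho\nu_{\ell+1}(\rho)V_\rho(v).$$

Let $x$ lie in a level-$(\ell+1)$ tile $[x_*,Rx_*]$. Since $(0,x_*]$ is a union of tiles of that level,

$$\frac1x\int_0^xV(v,x')\,dx'=\frac{x_*}x\,\bar V(v)+\frac1x\int_{x_*}^xV(v,x')\,dx'.$$

The subdivisions commute with dilation. Hence the right side depends only on $v$, $R$ and $x/x_*$, and $\tilde X(x,b)$ depends only on $R$, $x/x_*$ and $b$. This gives statement 1 for $Y$.

At $x=x_*$ the average equals $\bar V(v)$. Moreover $v=\tilde X(x_*,b)$ is independent of $x_*$, by statement 2 for $X$. This gives statement 2 for $Y$.

The points $x_0$ and $x_1$ are endpoints at every level. Hence $X^{f^0}(\xi_*)=X^{f^1}(\xi_*)$ for all features of depth at most $L$. By Lemma A.2, every model with at most $L$ layers converges.

**Step 3: Deeper models do not.** Suppose $f^0=f^1$. By periodicity, $p(R_1x)=p(x)$ for almost every $x>0$. Then $t\mapsto p(e^t)$ has the incommensurable periods $\log R_1$ and $\log(R_1R_2)$, so it is constant almost everywhere. All level-$0$ tiles then have the same ratio, and $R_1,R_2$ are both integer powers of it. This contradicts their choice.

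Thus $f^0\ne f^1$. By Lemma A.1, they differ in a moment of some order $L'$. By Proposition B.1, in every standard architecture with at least $L'$ layers, the even and odd limits of the margin differ for almost all weights. ∎

## E PROOFS OF THE COROLLARIES

### E.1 Proof of Corollary 4.1

In each case we examine (e). There are countably many pairs $(a,k)$, so it suffices to treat one. Write $\lambda=\lambda_k$ and

$$Z_N=\lambda^{-(|y|+|e_1|+\dots+|e_N|)},\qquad U_N=\sum_{j\le|e_N|}\mathbf 1[(e_N)_j=a]\,\lambda^{-j}.$$

Item $N$ contributes $Z_{N-1}U_N$ to the sum defining $b_{a,k}$.

Part (i) is the special case of (ii) with one word. For (ii), first suppose that $\lambda^{|e_1|}=1$ almost surely. Then $Z_N$ is constant, and the strong law applied to $U_N$ and $|e_N|$ shows that $b_{a,k}$ converges.

Otherwise $\zeta=\mathbb E\lambda^{-|e_1|}\ne1$. Both $Z_N-\zeta Z_{N-1}$ and $Z_{N-1}(U_N-\mathbb EU_1)$ are bounded martingale differences, so their partial sums are $o(N)$ almost surely. The first sequence gives $\sum_{j<N}Z_j=o(N)$. The second then gives $b_{a,k}(x)\to0$.

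For (iii), we use that for a bounded stationary ergodic process $(X_t)$ and $|\lambda|=1$, the averages $n^{-1}\sum_{t\le n}X_t\lambda^{-t}$ converge almost surely (Wiener and Wintner, 1941). The modulus of the limit is shift invariant, hence constant. By the spectral theorem, its square is the mass of the spectral measure at $\lambda$. Since $|e_N|=1$, condition (e) says exactly that this mass vanishes whenever $\lambda_k\ne1$. ∎

### E.2 Proof of Corollary 4.2

If $\lambda_k^m=1$ for some $m\ge1$, then the algebraic number $k\cdot\omega$ is a rational multiple of $\pi$, and so it is zero. (This observation is also used in arXiv:2612.47198.) Thus (e) and (5) give $C_N(a,k,s)\to s\,p_a\mathbf 1[\lambda_k=1]$. By Lemma A.1, the limiting profile is $f_a\equiv p_a$. By induction in (3), features of this profile do not depend on $(s,g)$, and each head reduces to the stated formula. Lemma A.2 completes the proof. ∎

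### E.3 Proof of Corollary 4.3

By causality, a perturbation at the last position affects only that position. So $\mathbf G_c(N)$ is a fixed polynomial in the Jacobians of the blocks at that position.

The Jacobians of the normalizations and feed-forward blocks are continuous functions of convergent residuals. The Jacobian of a head has two parts. The part passing through the query is a continuous function of the residual and of averages as in (2), so it is a feature and converges by Lemma A.2. The part passing through the last position's own key and value is $O(1/n_N)$, because that position's attention weight is $O(1/n_N)$ and all other factors are bounded. Hence $\mathbf G_c(N)$ converges, and so does the anchored score. ∎
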